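\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Span}{span}

\title{Attention-based clustering: a short proof of centroid recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear attention layer with two heads can learn the centroids of a Gaussian mixture from unlabeled data. Maulen-Soto, Marion and Boyer proved this for projected gradient descent started on an invariant manifold, by computing the risk exactly, classifying the fixed points of the algorithm and applying the center-stable manifold theorem. We give a short proof that needs none of these steps. Counting factors in Isserlis' formula shows that each head is pulled straight toward its own centroid, so that the angle between the two decreases at every iteration. The argument covers the whole range of temperatures of the original theorem. It also yields an explicit stepsize, the exact set of successful initializations on the manifold, and convergence rates.
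\end{abstract}

\section{Introduction}

Attention \citep{bahdanau} is the basic component of the Transformer \citep{vaswani}, and much of its theory rests on small models whose training can be followed exactly. For unsupervised learning, such a model was introduced by \citet{mmb}. Two linear heads are trained to reconstruct tokens drawn from a mixture of two Gaussians. The main result of that paper, Theorem~3.4, states that projected gradient descent sends the two head parameters to the two centroids, up to sign, from almost every starting point of a certain manifold.

The published proof has two parts. The first computes the risk in closed form, using seven lemmas on Gaussian moments. The second follows a scheme developed by \citet{marion} for single-location regression. It shows that the risk decreases, lists and classifies the fixed points, deduces convergence from the connectedness of the limit set, and excludes the saddles through the center-stable manifold theorem \citep{shub}. The scheme has since been applied to axial attention \citep{pantea}, and stable manifolds also enter the analysis of attention-based PCA \citep{pca}. We know of no other proof of the clustering theorem.

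\paragraph{Contributions.}
We prove the theorem with one lemma and one scalar inequality. The lemma records only the signs and parities of the terms of the risk, and is obtained without evaluating them. The inequality says that the tangent of the angle between a head and its centroid contracts. The only outside result used is the formula of \citet{isserlis}. The temperature threshold appears in the proof as the largest temperature at which the centroids minimize the reduced risk. A separate short computation, on which the convergence proof does not depend, confirms that it equals the closed-form threshold of \citet{mmb}.

Several ingredients come from earlier work. The model is that of \citet{mmb}. The five overlaps, the manifold, and the idea of deriving its invariance from a parity property are taken from that paper and from \citet{marion}. Following the tangent of an angle is the classical way to analyze the power method \citep{golub}. Our update is a normalized form of the rule of \citet{oja}, which \citet{pca} relate to attention in a different setting. Confinement to a plane and decreasing angles are also familiar from the study of EM \citep{xu,kwon,wu}. What we add is the observation that the nonnegativity of the Isserlis expansion makes an argument of this kind work for the two coupled heads, up to and including the threshold.

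\paragraph{Organization.}
Section~\ref{sec:setting} recalls the model. Section~\ref{sec:dynamics} states the lemma, the theorem and some by-products. Appendix~\ref{app:main} contains the complete proof of the theorem, and Appendix~\ref{app:extra} treats the closed form of the threshold and the rates.

\section{A primer on the layer and its training}\label{sec:setting}

\paragraph{Data distribution.}
Fix $d\geq2$, $L\geq1$, $\sigma\geq0$ and orthonormal centroids $\mu_0^\star,\mu_1^\star\in\R^d$. The tokens are
\begin{equation}\label{eq:model}\tag{$\mathrm P_\sigma$}
X_\ell=\mu^\star_{Z_\ell}+\sigma G_\ell,\qquad 1\leq\ell\leq L,
\end{equation}
where $Z_\ell$ is uniform on $\{0,1\}$, $G_\ell\sim\mathcal N(0,I_d)$, and all these variables are independent.

\paragraph{Predictor and loss.}
Given a temperature $\lambda>0$ and head parameters $\mu_0,\mu_1\in\R^d$, the output of the layer at the first position and the risk are
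\[
T(\mathbb X)_1=\frac{2\lambda}{L}\sum_{i=0}^1\sum_{\ell=1}^L\ip{X_1}{\mu_i}\ip{\mu_i}{X_\ell}X_\ell,
\qquad
\cR(\mu_0,\mu_1)=\E\|X_1-T(\mathbb X)_1\|^2 .
\]
Averaging the loss over all positions gives the same risk, since the tokens are exchangeable.

\paragraph{PGD iterates.}
Projected Riemannian gradient descent with stepsize $\gamma>0$ updates both heads simultaneously on the unit sphere $\Sph$:
\begin{equation}\label{eq:pgd}\tag{PGD}
\mu_i^+=\frac{\mu_i-\gamma(I_d-\mu_i\mu_i^\top)\nabla_{\mu_i}\cR(\mu_0,\mu_1)}
{\|\mu_i-\gamma(I_d-\mu_i\mu_i^\top)\nabla_{\mu_i}\cR(\mu_0,\mu_1)\|},\qquad i\in\{0,1\}.
\end{equation}
A superscript $+$ denotes the value of a quantity after one step, and a superscript $(k)$ its value after $k$ steps.

\section{Training dynamics: Each head turns toward its centroid}\label{sec:dynamics}

\subsection{Theoretical analysis}

\paragraph{Shape of the risk.}
As in \citet{mmb}, consider the overlaps
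\[
\kappa_0=\ip{\mu_0}{\mu_0^\star},\quad \kappa_1=\ip{\mu_1}{\mu_1^\star},\quad
\eta_0=\ip{\mu_1}{\mu_0^\star},\quad \eta_1=\ip{\mu_0}{\mu_1^\star},\quad \xi=\ip{\mu_0}{\mu_1},
\]
and the set
\[
\cM=\{(\mu_0,\mu_1)\in(\Sph)^2:\eta_0=\eta_1=\xi=0\}.
\]
A pair of unit vectors lies in $\cM$ exactly when $\Span(\mu_0,\mu_0^\star)\perp\Span(\mu_1,\mu_1^\star)$. The next lemma is all that we need to know about the risk.

\begin{lemma}\label{lem:shape}
There are constants $\alpha,a>0$ and $b,c\geq0$, depending only on $(\sigma,L,d)$, such that
$\cR=\mathrm{const}+F(\kappa_0^2,\kappa_1^2)+\mathcal E$ on $(\Sph)^2$, where
\[
F(p_0,p_1)=-\lambda\alpha(p_0+p_1)+\lambda^2\big[a(p_0^2+p_1^2)+b(p_0+p_1)+c\,p_0p_1\big]
\]
and $\mathcal E$ is a polynomial in the five overlaps whose monomials all have degree at least two in $(\eta_0,\eta_1,\xi)$.
\end{lemma}

\paragraph{Optimality conditions.}
Define
\[
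\lambda^\star=\frac{\alpha}{2a+b+c}>0 .
\]
The pull exerted on head $i$ is measured by $g_i=-2\,\partial_{p_i}F(\kappa_0^2,\kappa_1^2)$, that is,
\begin{equation}\label{eq:g}
\begin{aligned}
g_i&=2\lambda\alpha-2\lambda^2\big(2a\kappa_i^2+b+c\kappa_{1-i}^2\big)\\
&=2\lambda\alpha\Big(1-\frac{\lambda}{\lambda^\star}\Big)+4\lambda^2a(1-\kappa_i^2)+2\lambda^2c(1-\kappa_{1-i}^2).
\end{aligned}
\end{equation}
The first line bounds $g_i$ from above and the second from below:
\begin{equation}\label{eq:bounds}
0\leq4\lambda^2a(1-\kappa_i^2)\leq g_i\leq2\lambda\alpha\qquad\text{for }0<\lambda\leq\lambda^\star .
\end{equation}
Thus $F$ is nonincreasing in both variables on $[0,1]^2$ when $\lambda\leq\lambda^\star$, whereas $\partial_{p_i}F(1,1)>0$ when $\lambda>\lambda^\star$. So $\lambda^\star$ is the largest temperature at which the points $(\pm1,\pm1)$ minimize the reduced risk $F(\kappa_0^2,\kappa_1^2)$ on $[-1,1]^2$. This minimizing property is the one by which \citet[Proposition~3.3]{mmb} introduce their threshold, and Proposition~\ref{prop:closed} below shows that the two values coincide.

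\paragraph{Convergence analysis.}
The following statement is Theorem~3.4 of \citet{mmb}, with the stepsize bound, the generic set and the limiting signs made explicit.

\begin{theorem}\label{thm:main}
Under \eqref{eq:model}, let $0<\lambda\leq\lambda^\star$ and $0<\gamma<\bar\gamma=1/(2\lambda\alpha)$. For every initialization in $\cM$ such that $\kappa_0^{(0)}\kappa_1^{(0)}\neq0$, the \eqref{eq:pgd} iterates satisfy
\[
\mu_i^{(k)}\xrightarrow[k\to\infty]{}\sign\big(\kappa_i^{(0)}\big)\,\mu_i^\star,\qquad i\in\{0,1\}.
\]
The other initializations form a null set of $\cM$, and recovery fails from each of them.
\end{theorem}

Null sets refer to the surface measure, that is, the Hausdorff measure in the dimension of $\cM$. The mechanism is as follows. On $\cM$ the gradient of $\mathcal E$ vanishes, so head $i$ moves in the plane spanned by itself and its centroid. By \eqref{eq:bounds}, the other head can change the speed of this motion but cannot reverse it.

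\subsection{Complements and generalizations}

Nothing in this subsection is used in the proof of Theorem~\ref{thm:main}.

\paragraph{Value of the threshold.}
The four constants of Lemma~\ref{lem:shape} can be evaluated on $\cM$ alone.

\begin{proposition}\label{prop:closed}
With $\tau_n=1+n\sigma^2$, we have
\begin{align*}
L\alpha&=2\tau_{d+4}+(L-1)\tau_4,\\
L^2a&=2\tau_{d+8}+2(L-1)\tau_5+(L-1)\tau_{d+4}+\tfrac12(L-1)(L-2)\tau_4,\\
L^2b&=\sigma^2\big[16\tau_{d+6}+8(L-1)\tau_6+4(L-1)\tau_{d+3}+(L-1)(L-2)\tau_6\big],\\
L^2c&=4\sigma^2(L-1).
\end{align*}
\end{proposition}

In the notation of \citet[Proposition~C.2]{mmb}, $\tau_n=c_1(n)$, $\tau_{d+n}=c_2(n)$, and $L^2(2a+b+c)$ is term by term the constant $c_3(\sigma,L)$. Hence
\[
\lambda^\star=\frac{2Lc_2(4)+L(L-1)c_1(4)}{c_3(\sigma,L)},
\]
which is exactly their $\lambda^\star(\sigma,L)$. For $\sigma=0$ it equals $(L+1)/(L+3)$.

\paragraph{Rates and sharpness.}
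Let $t_i=\sqrt{1-\kappa_i^2}/|\kappa_i|$ be the tangent of the angle between $\mu_i$ and the line $\R\mu_i^\star$. It bounds the distance from $\mu_i$ to $\sign(\kappa_i)\mu_i^\star$.

\begin{proposition}\label{prop:rates}
Let $\lambda>0$ and $0<\gamma<1/(2\lambda\alpha)$, and initialize in $\cM$ with $\kappa_0^{(0)}\kappa_1^{(0)}\neq0$. If $\lambda\leq\lambda^\star$, then for all $k\geq1$,
\[
t_i^{(k)}\leq\min\Bigg\{\frac{t_i^{(0)}}{\big(1+2\gamma\lambda\alpha(1-\lambda/\lambda^\star)\big)^{k}},\
\frac{1}{\lambda\,|\kappa_i^{(0)}|\sqrt{8\gamma ak}}\Bigg\}.
\]
If $\lambda>\lambda^\star$, the iterates do not converge to any of the points $(\pm\mu_0^\star,\pm\mu_1^\star)$ unless they start at one of them.
\end{proposition}

\paragraph{More clusters.}
Take $K\leq d$ equally likely orthonormal centroids and $K$ heads, and let $\cM$ require the spaces $\Span(\mu_i,\mu_i^\star)$ to be pairwise orthogonal. The count that proves Lemma~\ref{lem:shape} applies to each pair $\{\mu_i,\mu_i^\star\}$. It gives the same form of $F$, with new constants, sums over all heads, and coupling term $c\sum_{i<j}p_ip_j$. Then \eqref{eq:bounds} holds with $\lambda^\star=\alpha/(2a+b+(K-1)c)$, and the same proof gives convergence from every point of $\cM$ at which no $\kappa_i$ vanishes.

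\section{Conclusion}

On $\cM$, centroid recovery follows from two features of the Isserlis expansion. Its parity keeps each head in its own plane, and its nonnegativity makes the pull on a head weakest at the solution, so that one sign condition there controls the whole trajectory. Like the original theorem, our result concerns the population risk and initializations in $\cM$. It makes no claim about the regularized dynamics from arbitrary initializations, which \citet{mmb} study numerically.

\appendix

\section{Proof of the main result}\label{app:main}

We use Isserlis' formula: the expectation of a product of centered, jointly Gaussian real variables is the sum, over all partitions of the factors into pairs, of the product of the covariances of the pairs. The sum is empty when the number of factors is odd.

\subsection{Proof of Lemma \ref{lem:shape} (shape of the risk)}

Expanding the square gives $\cR=\E\|X_1\|^2-\lambda U+\lambda^2V$, with
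\begin{equation}\label{eq:UV}
\begin{aligned}
U&=\frac4L\sum_{i,\ell}\E\big[\ip{X_1}{\mu_i}\ip{\mu_i}{X_\ell}\ip{X_\ell}{X_1}\big],\\
V&=\frac4{L^2}\sum_{i,j,\ell,\ell'}\E\big[\ip{X_1}{\mu_i}\ip{\mu_i}{X_\ell}\ip{X_\ell}{X_{\ell'}}\ip{X_{\ell'}}{\mu_j}\ip{\mu_j}{X_1}\big].
\end{aligned}
\end{equation}
Condition on the labels, substitute \eqref{eq:model}, expand, and apply Isserlis' formula to the coordinates of the noise vectors. Only occurrences of the same $G_\ell$ can be paired. Since $G_\ell$ has covariance $I_d$, summing over the coordinates of a pair amounts to one of the replacements
\[
\ip{x}{G_\ell}\ip{G_\ell}{y}\ \longrightarrow\ \ip xy,
\qquad\qquad
\ip{G_\ell}{G_\ell}\ \longrightarrow\ d .
\]
Therefore $U$ and $V$ are linear combinations, \emph{with nonnegative coefficients}, of products of inner products among the four symbols $\mu_0,\mu_1,\mu_0^\star,\mu_1^\star$. For fixed $\sigma$ and $L$, the coefficients are polynomials in $d$. Every such product has two properties.
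\begin{enumerate}
\item[(i)] Each $\mu_i$ occurs an even number of times. Together, $\mu_0$ and $\mu_1$ occur twice in a term of $U$ and four times in a term of $V$. This holds in \eqref{eq:UV} and is preserved by the replacements.
\item[(ii)] Each $\mu_i^\star$ occurs an even number of times. Indeed, each token occurs an even number of times in a summand of \eqref{eq:UV}, the pairings remove its occurrences two at a time, and those that remain all become the same centroid.
\end{enumerate}
It follows that an even number of factors have exactly one argument in $\{\mu_0,\mu_0^\star\}$. The factors of this kind are $\eta_0$, $\eta_1$, $\xi$ and $\ip{\mu_0^\star}{\mu_1^\star}=0$. A product containing one of them is thus zero or of degree at least two in $(\eta_0,\eta_1,\xi)$, and we put it in $\mathcal E$.

In any other product, each factor is $\kappa_0$, $\kappa_1$, or a squared norm, equal to $1$. By (i), the product is $\kappa_0^{2m}\kappa_1^{2n}$, with $m+n\leq1$ in $U$ and $m+n\leq2$ in $V$. The expansion is symmetric under exchanging the indices $0$ and $1$, so these products add up to a constant plus $F(\kappa_0^2,\kappa_1^2)$, with $\alpha,a,b,c\geq0$. Finally $\alpha,a>0$, because the noise-free terms with $i=j=0$ and all labels equal to $0$ are $\kappa_0^2$ in $U$ and $\kappa_0^4$ in $V$. \qed

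\subsection{Proof of Theorem \ref{thm:main} (convergence)}

\paragraph{One step.}
Let $(\mu_0,\mu_1)\in\cM$. The projected gradient depends only on the restriction of $\cR$ to $(\Sph)^2$, and $\nabla\mathcal E=0$ on $\cM$ by the product rule. Lemma~\ref{lem:shape} then gives
\[
-(I_d-\mu_i\mu_i^\top)\nabla_{\mu_i}\cR=g_i\kappa_i(\mu_i^\star-\kappa_i\mu_i).
\]
Write $\mu_i=\kappa_i\mu_i^\star+w_i$, so that $w_i\perp\mu_i^\star$. The new iterate $\mu_i^+$ is a positive multiple of
\begin{equation}\label{eq:step}
(1-\gamma g_i\kappa_i^2+\gamma g_i)\,\kappa_i\mu_i^\star+(1-\gamma g_i\kappa_i^2)\,w_i .
\end{equation}
This vector lies in $\Span(\mu_i,\mu_i^\star)$, so the iterates stay in $\cM$.

\paragraph{The angle contracts.}
Suppose $\kappa_i\neq0$. By \eqref{eq:bounds} we have $0\leq\gamma g_i<1$. Both parentheses in \eqref{eq:step} are then positive, so $\kappa_i^+$ is nonzero and has the sign of $\kappa_i$. The tangent $t_i=\|w_i\|/|\kappa_i|$ satisfies
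\begin{equation}\label{eq:tan}
t_i^+=\frac{1-\gamma g_i\kappa_i^2}{1-\gamma g_i\kappa_i^2+\gamma g_i}\;t_i\ \leq\ \frac{t_i}{1+\gamma g_i},
\end{equation}
because $y\mapsto y/(y+\gamma g_i)$ is nondecreasing on $(0,1]$. Hence $t_i^{(k)}$ decreases to a limit $t\geq0$. By \eqref{eq:bounds} again, $g_i\geq4\lambda^2a\,t_i^2/(1+t_i^2)$, and passing to the limit in \eqref{eq:tan} gives
\[
t\Big(1+4\gamma\lambda^2a\,\frac{t^2}{1+t^2}\Big)\leq t .
\]
So $t=0$, which means that $\mu_i^{(k)}\to\sign(\kappa_i^{(0)})\mu_i^\star$.

\paragraph{The exceptional set.}
If $\kappa_i=0$, then $\mu_i^+=\mu_i$ by \eqref{eq:step}, so head $i$ never moves and recovery fails. It remains to see that $\{\kappa_0\kappa_1=0\}$ is null in $\cM$. For $d\geq4$, the set $\cM$ is parametrized by $\mu_i=\cos\theta_i\,\mu_i^\star+\sin\theta_i\,e_i$, where $\theta_i\in[0,\pi]$ and $(e_0,e_1)$ is an orthonormal pair orthogonal to both centroids. This smooth parametrization is an embedding for $\theta\in(0,\pi)^2$. The exceptional set is the image of the hypersurfaces $\theta_i=\pi/2$, so it has smaller dimension than $\cM$. For $d=3$, the set $\cM$ is a union of four circles, each with two exceptional points. For $d=2$ there are no exceptional points. \qed

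\section{Proofs of the complements}\label{app:extra}

\subsection{Proof of Proposition \ref{prop:closed} (value of the threshold)}

Write $s=\sigma^2$. We need two standard identities for $Y=m+\sigma G$, where $G\sim\mathcal N(0,I_d)$. First, for symmetric matrices $M$ and $N$, Isserlis' formula gives
\begin{equation}\label{eq:quad}
\begin{aligned}
\E[Y^\top MY\cdot Y^\top NY]={}&(m^\top Mm+s\tr M)(m^\top Nm+s\tr N)\\
&+4s\,m^\top MNm+2s^2\tr(MN).
\end{aligned}
\end{equation}
Second, let $P$ be a homogeneous polynomial of degree $n$, and let $f_r$ be the homogeneous part of degree $r$ of the polynomial $f(m)=\E P(m+\sigma G)$. If $\|m\|=1$, then $\|Y\|^2=1+\ip{Y-m}{Y+m}$. Gaussian integration by parts and Euler's identity give
\begin{equation}\label{eq:norm}
\E[\|Y\|^2P(Y)]=f(m)+s(d+n)f(m)+s\ip{m}{\nabla f(m)}=\sum_r\tau_{d+n+r}f_r(m).
\end{equation}

Since $\alpha,a,b,c$ are polynomials in $d$, we may assume $d\geq4$. Then $(p_0,p_1)=(\kappa_0^2,\kappa_1^2)$ takes every value in $[0,1]^2$ on $\cM$, so the constants can be read from the values of $U$ and $V$ on $\cM$. There, $W=\sum_i\mu_i\mu_i^\top$ and $\Pi=\sum_i\mu_i^\star\mu_i^{\star\top}$ are orthogonal projections of rank two. Put $u=p_0+p_1$ and $v=p_0^2+p_1^2$, and write $\equiv$ for equality up to a term independent of $(p_0,p_1)$.

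For a token $X$, let $q=X^\top WX$, $\Sigma=\E[XX^\top]$ and $\Gamma=\E[\|X\|^2XX^\top]$. Using \eqref{eq:norm} for $\Gamma$, we have
\[
\Sigma=\tfrac12\Pi+sI_d,\qquad \Sigma^2=\tfrac14\tau_4\Pi+s^2I_d,\qquad \Gamma=\tfrac12\tau_{d+4}\Pi+s\tau_{d+2}I_d .
\]
Sorting the summands of \eqref{eq:UV} according to which of the indices $1,\ell,\ell'$ coincide gives
\begin{align}
\tfrac L4U={}&\tr(W\Gamma)+(L-1)\tr(W\Sigma^2),\notag\\
\tfrac{L^2}4V={}&\E[q^2\|X\|^2]+2(L-1)\,\E[q\,X^\top W\Sigma X]\notag\\
&+(L-1)\tr(W\Sigma W\Gamma)+(L-1)(L-2)\tr(W\Sigma W\Sigma^2).\label{eq:V}
\end{align}
As $\tr(W\Pi)=u$, the first line yields $\alpha$. We evaluate the four terms of \eqref{eq:V}.

\emph{The two traces.} Since $\mu_0^\top\Sigma\mu_1=0$, we have $\tr\big(W\Sigma W(y\Pi+zI_d)\big)=\sum_i(\frac12p_i+s)(yp_i+z)$ for all scalars $y,z$. Hence
\[
\tr(W\Sigma W\Gamma)\equiv\tfrac14\tau_{d+4}v+s\tau_{d+3}u,\qquad
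\tr(W\Sigma W\Sigma^2)\equiv\tfrac18\tau_4v+\tfrac14s\tau_6u .
\]

\emph{The first expectation.} By \eqref{eq:quad}, $\E[(Y^\top WY)^2]=(m^\top Wm)^2+8s\,m^\top Wm+8s^2$. Apply \eqref{eq:norm} at $m=\mu_i^\star$, where $m^\top Wm=p_i$, and average over $i$:
\[
\E[q^2\|X\|^2]\equiv\tfrac12\tau_{d+8}v+4s\tau_{d+6}u .
\]

\emph{The second expectation.} Use \eqref{eq:quad} with $M=W$, $N=\frac12(W\Sigma+\Sigma W)$ and $m=\mu_i^\star$. From $\Sigma m=(\frac12+s)m$ and $Wm=\kappa_i\mu_i$ we get
\[
m^\top Nm=(\tfrac12+s)p_i,\qquad \tr N=\tr(WN)=\tfrac12u+2s,\qquad 4\,m^\top WNm=p_i^2+\tau_4p_i .
\]
The expectation given the label $i$ is therefore $\equiv\frac12\tau_4p_i^2+\frac12sp_iu+2s\tau_4p_i+2s^2u$. Averaging over $i$ and using $u^2=v+2p_0p_1$,
\[
\E[q\,X^\top W\Sigma X]\equiv\tfrac14\tau_5v+s\tau_6u+\tfrac12s\,p_0p_1 .
\]
Substituting in \eqref{eq:V}, the coefficients of $v$, $u$ and $p_0p_1$ in $V$ are the stated values of $a$, $b$ and $c$. \qed

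\subsection{Proof of Proposition \ref{prop:rates} (rates and sharpness)}

Let $\lambda\leq\lambda^\star$. The first bound follows from \eqref{eq:tan}, since $g_i\geq2\lambda\alpha(1-\lambda/\lambda^\star)$ by \eqref{eq:g}. For the second, we may assume $t_i^{(k)}>0$, so that all earlier tangents are positive. At each of the first $k$ steps, \eqref{eq:tan} and \eqref{eq:bounds} give
\[
(t_i^+)^{-2}\geq(1+2\gamma g_i)\,t_i^{-2}\geq t_i^{-2}+8\gamma\lambda^2a\,\kappa_i^2 .
\]
As $|\kappa_i|$ is nondecreasing along the iterates, summing these inequalities proves the bound.

Now let $\lambda>\lambda^\star$. Formula \eqref{eq:step} and the inequality $\gamma g_i<1$ still hold, so a component $w_i$ that is initially nonzero never vanishes. Suppose that $w_i^{(0)}\neq0$ for some $i$ and that $(\kappa_0^2,\kappa_1^2)\to(1,1)$. By \eqref{eq:g}, $g_i$ tends to a negative limit, while $1-\gamma g_i\kappa_i^2+\gamma g_i\to1$. From some step on, the equality in \eqref{eq:tan} then holds and gives $t_i^+>t_i>0$. This contradicts $t_i\to0$. \qed

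\end{document}
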